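\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm,cite}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vbar}{\bar{v}}
\newcommand{\vubar}{\underline{v}}

\title{\LARGE \bf A short proof of the equilibrium payoff in a General Lotto
game with one informed player}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the General Lotto game of Paarporn, Chandan, Alizadeh, and Marden.
Three valuations are assigned to three battlefields by a uniformly random
cyclic shift, which only the weaker player observes. The original derivation
of the equilibrium payoff passes through all-pay auctions and treats three
budget regimes separately. We give a direct proof. Both players' strategies
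are read off a single function, and one elementary inequality shows that each
is optimal. The proof applies to any positive budgets and any number of
battlefields, provided that every state permutes the same valuations and each
battlefield is equally likely to take each rank. It also restores a square
that is missing from one of the printed expressions. In addition, we give a
short verification of the same authors' two-battlefield Colonel Blotto payoff,
for two equally likely mirror-image states and a budget ratio in
$(\frac12,1)$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

A competitor who knows which targets matter can make up for a shortage of
resources. The Colonel Blotto game is a standard setting in which to measure
this effect. Two players divide their budgets among several battlefields, and
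each battlefield goes to the larger allocation. In the General Lotto variant,
the budgets bind only on average. Our goal is to give an elementary derivation
of the equilibrium payoff in a Lotto game where just one player knows the
valuations.

The Blotto game goes back to Borel \cite{Borel}. With complete information,
Gross and Wagner \cite{GW} solved it on two battlefields, and Roberson
\cite{Roberson} treated many identical battlefields with unequal budgets.
Solutions of the Lotto variant appear in \cite{BellCover,Myerson,Hart,KR21}.
A recent survey is \cite{Survey}.

Symmetric models with private budgets or private valuations are studied in
\cite{Adamo,KR11}. Paarporn, Chandan, Alizadeh, and Marden \cite{PCAM}
introduced the informed-versus-uninformed model considered here. Their main
result \cite[Thm.~2]{PCAM} is the equilibrium payoff of a three-battlefield
Lotto game. Its proof attaches a Lagrange multiplier to each budget constraint
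and shows that the informed player's multipliers coincide. It then invokes
Siegel's equilibrium construction for all-pay auctions \cite{Siegel}. Finally,
in each of three regimes, it solves for the multipliers and integrates the
resulting distributions. Later work treats private budgets, again with the
help of all-pay auctions \cite{Budget}, and scouting of the opponent's
allocation \cite{Scouts}. The authors of \cite{PCAM} also returned to uncertain
valuations in \cite{Letter}.\footnote{We have not been able to consult
\cite{Letter}, and we claim no priority for the extension beyond three
battlefields.}

In this paper, we prove the Lotto theorem (Section~\ref{sec:lotto}) by
exhibiting two strategies with matching guarantees (Section~\ref{sec:proof}).
The proof uses no result on auctions and no existence theorem. There are no
multipliers to solve for, and the three regimes appear only when the final
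integral is evaluated. The same argument covers any number of battlefields and
any budget ratio, as long as the states permute a fixed list of valuations and
the rank of each battlefield is uniform. We also reprove the two-battlefield
Blotto theorem \cite[Thm.~1]{PCAM} (Section~\ref{sec:blotto} and the
Appendix). The two proofs are independent.

Several ingredients are borrowed. Engelbrecht-Wiggans, Milgrom, and Weber
\cite{EMW} describe an informed bidder in a first-price auction by a uniformly
distributed rank, and the uninformed side reproduces that bidder's
distribution of bids. Equal bid distributions also arise in common-value
all-pay auctions \cite{Siegel,Einy}. Bounding a deviator's winnings by an
affine function of its allocation is the classical way to verify Lotto
equilibria \cite{BellCover,Hart}. On three battlefields, our strategies are
those of \cite{PCAM} in a different parametrization. What we add is the
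observation that, if the imitation is cut off at a rank proportional to the
budget ratio, both budgets are met at once and one inequality settles both
sides of the game.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model}\label{sec:model}

We use the model of \cite{PCAM}. Players $I$ and $U$ have budgets
$X_I,X_U>0$, with ratio $\gamma:=X_I/X_U$. They choose allocations
$\bm{x},\bm{y}\in\mathbb{R}^n_+$, respectively, to $n$ battlefields with
valuations $\bm{v}=(v^1,\dots,v^n)$. Player $U$ then pays player $I$ the amount
\begin{equation}\label{eq:payoff}
  u(\bm{x},\bm{y};\bm{v}) := \sum_{j=1}^n v^j \sgn(x^j-y^j),
\end{equation}
where $\sgn(0)=0$. We write $a_+:=\max\{a,0\}$.

\subsection{The Colonel Blotto and General Lotto games}

A mixed strategy is a probability distribution on $\mathbb{R}^n_+$. In the
Colonel Blotto game, it is feasible for player $z\in\{I,U\}$ if the coordinates
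sum to $X_z$ almost surely. In the General Lotto game, it is feasible if their
sum has expectation $X_z$.

\subsection{Asymmetric information}

A state $i\in\{1,\dots,m\}$ is drawn with probability $p_i>0$. The valuations
are then given by row $\bm{v}_i$ of an $m\times n$ matrix $V$. Both players
know $V$, $\bm{p}$, and the budgets, but only $I$ sees the state. Thus $I$
selects a feasible distribution $F_I(i)$ for each state, while $U$ selects one
feasible distribution $F_U$. The ex-ante payoff to $I$ is
\begin{equation}
  \pi_I(F_I,F_U) := \sum_{i=1}^m p_i\,
  \E_{\bm{x}\sim F_I(i),\,\bm{y}\sim F_U}\, u(\bm{x},\bm{y};\bm{v}_i),
\end{equation}
with $\bm{x}$ and $\bm{y}$ drawn independently. The two games are denoted
$\text{CB}(X_I,X_U,V,\bm{p})$ and $\text{GL}(X_I,X_U,V,\bm{p})$. Since each
$p_i$ is positive, their Bayes-Nash equilibria are exactly the saddle points of
$\pi_I$. All saddle points of a game give the same payoff $\pi_I^*$, so it
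suffices to find one.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Results on Colonel Blotto}\label{sec:blotto}

Consider two battlefields, with $\bm{p}=(\frac12,\frac12)$ and
$V=\left[\begin{smallmatrix}\vbar&\vubar\\ \vubar&\vbar\end{smallmatrix}\right]$.
Here $\vbar>\vubar>0$ are normalized so that $\vbar+\vubar=1$.

\begin{theorem}[{\cite[Thm.~1]{PCAM}}]\label{thm:blotto}
Let $\gamma\in(\frac12,1)$, $c:=\vbar/\vubar$, and
$q:=\lfloor X_U/(X_U-X_I)\rfloor$. For $V$ and $\bm{p}$ as above,
$\text{CB}(X_I,X_U,V,\bm{p})$ has an equilibrium, and
\begin{equation}\label{eq:blotto}
  \pi_I^*=
  \begin{cases}
    -\Big(2\sum_{k=0}^{(q-1)/2}c^k-1\Big)^{-1} & \text{if $q$ is odd},\\[2mm]
    -\vubar\Big(\sum_{k=0}^{q/2-1}c^k\Big)^{-1} & \text{if $q$ is even}.
  \end{cases}
\end{equation}
\end{theorem}

The proof is in the Appendix. It uses the strategies that \cite{PCAM},
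following \cite{GW}, gives for odd $q$. We shorten their verification to one
first difference and one geometric sum, which handle even $q$ at the same
time.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Results on General Lotto}\label{sec:lotto}

The Lotto game of \cite{PCAM} has three equally likely states and
\begin{equation*}
  V_{\alpha\beta}=\frac{1}{1+\alpha+\beta}
  \begin{bmatrix}1&\alpha&\beta\\ \beta&1&\alpha\\ \alpha&\beta&1\end{bmatrix},
  \quad 1>\alpha\ge\beta>0 .
\end{equation*}
Only two of its features matter. Let $w_1\ge\dots\ge w_n>0$ sum to one. We call
$(V,\bm{p})$ \emph{balanced}, with valuations $w_1,\dots,w_n$, if
\begin{enumerate}
  \item each state assigns the ranks $1,\dots,n$ bijectively to the
  battlefields, and the battlefield of rank $k$ is worth $w_k$;
  \item each battlefield has each rank with probability $1/n$.
\end{enumerate}
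The game of \cite{PCAM} is balanced, with $(w_1,w_2,w_3)$ proportional to
$(1,\alpha,\beta)$.

\subsection{Main result: the equilibrium payoff as an average}

Set $w(t):=w_{\lceil t\rceil}$ for $0<t\le n$ and $w(t):=0$ for $t>n$, and let
\begin{equation}
  W(t):=\int_0^t w(s)\,ds .
\end{equation}
Thus $W(k)$ is the total worth of the $k$ best battlefields, and $W$ is linear
between integers. The theorem says that the informed player's share of the
total worth is the average of $W$ over $[0,n\gamma]$.

\begin{theorem}\label{thm:lotto}
If $(V,\bm{p})$ is balanced and $X_I,X_U>0$, then
$\text{GL}(X_I,X_U,V,\bm{p})$ has an equilibrium, and
\begin{equation}\label{eq:main}
  \pi_I^*=\frac{2}{n\gamma}\int_0^{n\gamma}W(t)\,dt-1 .
\end{equation}
In particular, for $V_{\alpha\beta}$ with the uniform prior and $\gamma\le1$,
we have $\pi_I^*=\frac{\Phi}{1+\alpha+\beta}-1$, where $\Phi$ equals
\begin{equation}\label{eq:three}
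  \begin{array}{@{}l@{\ \ }l@{}}
    3\gamma, & \gamma\in(0,\frac13],\\[1.5mm]
    (1-\frac1{3\gamma})(3\gamma\alpha+1-\alpha)+1,
      & \gamma\in(\frac13,\frac23],\\[1.5mm]
    2-\frac1{3\gamma}+\alpha(2-\frac1\gamma)
      +3\beta\gamma(1-\frac2{3\gamma})^2, & \gamma\in(\frac23,1].
  \end{array}
\end{equation}
\end{theorem}

The second statement is \cite[Thm.~2]{PCAM} with one misprint corrected: the
final square in \eqref{eq:three} is absent from \cite[Eq.~(10)]{PCAM}. Without
it, the payoff at $\gamma=1$ would tend to $\frac29$ as $\alpha,\beta\to1$,
although the limiting game is symmetric and has value zero. The square is also
what makes the last two expressions agree when $\alpha=\beta$, a fact used in
the proof of \cite[Cor.~3]{PCAM}.

\subsection{The gain from information}

If neither player sees the state of a balanced game, every battlefield has
expected worth $1/n$. For $\gamma\le1$, the equilibrium payoff to $I$ is then
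$\gamma-1$ \cite{Hart,KR21}. The comparison with this benchmark, made in
\cite[Cor.~2]{PCAM} for three battlefields, now follows from concavity.

\begin{corollary}
In a balanced Lotto game with $\gamma\le1$ and $w_1>w_n$, we have
$\pi_I^*>\gamma-1$.
\end{corollary}
\begin{proof}
On $[0,n]$, the function $W$ is concave and not linear, with $W(0)=0$ and
$W(n)=1$. Hence $W(t)>t/n$ for $0<t<n$. Substitute this into \eqref{eq:main}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:lotto}}\label{sec:proof}

Put $g:=n\gamma$ and $S:=\frac1g\int_0^gW(t)\,dt$. We give a strategy with
which $I$ wins expected worth at least $S$, even if it loses all ties. We also
give a strategy with which $U$ holds $I$ to at most $S$, even if $I$ wins all
ties. The total worth is one in every state, so these strategies form a saddle
point with payoff $2S-1$, which is \eqref{eq:main}.

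\subsection{The strategies}

Define
\begin{equation}
  b(t):=\big(W(g)-W(t)\big)_+ ,\qquad t\ge0 .
\end{equation}
This function is continuous and non-increasing, and it vanishes for
$t\ge\min\{n,g\}$. For $t\le g$ it equals $\int_t^g w(s)\,ds$. Integrating each
of these two expressions for $b$ gives
\begin{equation}\label{eq:M}
  M:=\int_0^\infty\! b(t)\,dt=g\big(W(g)-S\big)=\int_0^g\! s\,w(s)\,ds .
\end{equation}
Changing the unit of force affects neither the payoffs nor $\gamma$. Since
$M>0$, we may assume that $X_I=M$, and hence that $X_U=nM/g$. The strategies
are as follows.
\begin{itemize}
  \item $F_I^*$: to the battlefield of rank $k$, send $b(t)$ with $t$ uniform
  on $(k-1,k]$.
  \item $F_U^*$: to every battlefield, send $b(s)$ with $s$ uniform on $(0,g]$.
\end{itemize}
In expectation, $I$ spends $\int_0^n b=M$ in every state, and $U$ spends
$\frac ng\int_0^g b=nM/g$. So both strategies are feasible.

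Both guarantees come from the inequality
\begin{equation}\label{eq:key}
  \int_0^g w(s)\,\one\{b(s)\le x\}\,ds\le x \qquad\text{for all } x\ge0 .
\end{equation}
It holds because $\{s\in[0,g]:b(s)\le x\}$ is an interval $[a,g]$, so the
left side equals $b(a)\le x$.

\subsection{The guarantee of the informed player}

Suppose that $U$ sends $y$ to a given battlefield against $F_I^*$. The rank of
this battlefield is uniform, so the variable $t$ that $I$ uses there is uniform
on $(0,n]$, and the battlefield is worth $w(t)$. By \eqref{eq:key}, the
expected worth that $I$ wins outright there is
\begin{equation*}
  \frac1n\int_0^g w(t)\,\one\{b(t)>y\}\,dt\ \ge\ \frac{W(g)-y}{n}.
\end{equation*}
Sum over the battlefields and average over any feasible $F_U$. By \eqref{eq:M},
player $I$ wins at least
\begin{equation*}
  W(g)-X_U/n=W(g)-M/g=S .
\end{equation*}

\subsection{The guarantee of the uninformed player}

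Fix a state, and suppose that $I$ sends $x$ to the battlefield of rank $k$
against $F_U^*$. Use $w_k\le w(s)+(w_k-w(s))_+$ and \eqref{eq:key}. The
expected worth that $I$ wins or ties there is
\begin{equation*}
  \frac1g\int_0^g\! w_k\one\{b(s)\le x\}\,ds
  \le \frac xg+\frac1g\int_0^g\!\big(w_k-w(s)\big)_+ds .
\end{equation*}
Because $w$ is non-increasing,
\begin{align*}
  \sum_{k=1}^n\big(w_k-w(s)\big)_+
  &=\int_0^s\big(w(t)-w(s)\big)\,dt\\
  &=W(s)-s\,w(s).
\end{align*}
Sum over the ranks and average over any feasible strategy of $I$. By
\eqref{eq:M}, player $I$ wins or ties at most
\begin{equation*}
  \frac Mg+\frac1g\int_0^g\big(W(s)-s\,w(s)\big)\,ds=S .
\end{equation*}
This proves \eqref{eq:main}.

\subsection{Three battlefields}

For $V_{\alpha\beta}$ and $0\le t\le3$,
\begin{equation*}
  W(t)=\frac{t-(1-\alpha)(t-1)_+-(\alpha-\beta)(t-2)_+}{1+\alpha+\beta}.
\end{equation*}
With $g=3\gamma\le3$, formula \eqref{eq:main} therefore gives
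\begin{equation*}
  \Phi=\frac{g^2-(1-\alpha)(g-1)_+^2-(\alpha-\beta)(g-2)_+^2}{g}.
\end{equation*}
This equals $g$ on $(0,1]$, then $2-\frac1g+\alpha\frac{(g-1)^2}{g}$ on
$(1,2]$, and $2-\frac1g+\alpha(2-\frac3g)+\beta\frac{(g-2)^2}{g}$ on $(2,3]$.
These are the three expressions in \eqref{eq:three}. \hfill$\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

We derived the Lotto payoff of \cite{PCAM} from one allocation function and one
inequality. In a balanced game, the informed player's share is an average of
the cumulative worth $W$, and the three regimes of \cite{PCAM} correspond to
the three linear pieces of $W$ on $[0,3]$. The argument relies on both
conditions in the definition of a balanced game. It does not cover arbitrary
priors or valuation matrices, and it would be of interest to find an equally
direct treatment of those.

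%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{thm:blotto}]
Choose units so that $X_U-X_I=1$. Then $X_U=q+r$ with $q\ge2$ and $0\le r<1$.
If $I$ and $U$ send $x$ and $y$ to battlefield 1, then in state $i$ player $U$
receives
\begin{equation}\label{eq:two}
  v_i^1\sgn(y-x)+v_i^2\sgn(x+1-y).
\end{equation}
Fix $e\in(r,1)$. We first restrict the players to the grids
$x\in\{0,\dots,q-1\}$ and $y\in\{e,\dots,e+q-1\}$.

\emph{The game on the grids.}
Label each grid, in increasing order, by $-\ell,-\ell+1,\dots,\ell$, where
$\ell:=(q-1)/2$. Put $\delta:=\vbar-\vubar=\vubar(c-1)$. If $I$ plays label $j$
and $U$ plays label $k$, then \eqref{eq:two} equals
\begin{equation*}
  \one\{k=j\}\pm\delta\sgn(k-j),
\end{equation*}
with the plus sign in state 1. Negating the labels exchanges the two states.

Let $U$ play $k$ with probability $\mu_k$ proportional to $c^{|k|}$. In
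state~1, let $I$ play each $j>0$ with probability $\nu_j:=c^{\ell-j}/Z$ and, if
$q$ is odd, play $0$ with probability $\nu_0:=\vubar c^\ell/Z$. The constant
$Z$ makes these sum to one. In state 2, let $I$ play the mirror image.

If $I$ moves from $j$ to $j+1$ in state 1, the payoff to $U$ changes by
$2(\vubar\mu_{j+1}-\vbar\mu_j)$. This is never positive, and it is zero for
$j\ge0$. So every $j\ge0$ is a best response in state 1, and by symmetry every
$j\le0$ is one in state 2.

Write $T_k:=\sum_{j>k}\nu_j$. A label $k>0$ earns $U$ the amount
$\nu_k+\delta(1-\nu_k-2T_k)$ in state 1 and $-\delta$ in state 2, with average
$\vubar\nu_k-\delta T_k$. The label $k=0$, if present, earns $\nu_0-\delta T_0$
in each state. In both cases the expected payoff is
\begin{equation*}
  \frac{\vubar}{Z}\Big(c^{\ell-k}-(c-1)\sum_{j>k}c^{\ell-j}\Big)
  =\frac{\vubar}{Z}.
\end{equation*}
By symmetry, negative labels earn the same. Hence the strategies form a saddle
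point on the grids.

\emph{Deviations from the grids.}
As a function of either real variable, \eqref{eq:two} is a step function whose
value at a jump is the mean of its one-sided limits. Against the grid of $U$,
the payoff in each state can jump only at $x\in e+\mathbb{Z}$. The $q$ unit
intervals into which these points cut $(e-1,e+q-1)\supset[0,X_I]$ each contain
a grid point of $I$. So $I$ cannot gain by leaving its grid. Against the
strategy of $I$, the expected payoff to $U$ can jump only at integers $y$. It
therefore equals $\vubar/Z>0$ on $(0,q)$. It is zero for $y<0$ and for $y>q$,
since the battlefields have equal expected worth. So $U$ cannot gain either,
and $\pi_I^*=-\vubar/Z$.

For even $q$, we have $Z=\sum_{k=0}^{q/2-1}c^k$. For odd $q$, the identity
$1/\vubar=1+c$ gives
\begin{equation*}
  \frac{Z}{\vubar}=(1+c)\sum_{k=0}^{\ell-1}c^k+c^\ell
  =2\sum_{k=0}^{\ell}c^k-1 .
\end{equation*}
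This proves \eqref{eq:blotto}.
\end{proof}

\end{document}
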